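# The Minimum Delay of Federated Unlearning in Massive Wireless Networks with Bounded CSI Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated unlearning (FU) over a wireless uplink must remove a user quickly even though the channel state information (CSI) is inexact. Existing delay analyses allocate resources to one fixed algorithm under orthogonal access. In this paper, we determine the minimum worst-case uplink delay over all algorithms, codes and access schemes, including its leading constant, as the number of users $K$ grows. We consider smooth strongly convex losses in dimension $d\ge K$ with condition number $K^{o(1)}$, polynomially bounded resources, and free downlink and computation. The relative CSI error of user $k$ is at most $\delta_k$. These errors are individually small and vary between short frames, and $\sum_k\delta_k^2$ grows polynomially in $K$. At sufficiently high accuracy, and when every normalized energy budget $E_k$ exceeds $n$ by a constant factor, the minimum number of channel uses is

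$$
(1+o(1))\sum_k\frac{\delta_k^2\,n}{1-n/E_k}.
$$

Here $n=d\ln(D/\varepsilon)$ for retraining and $n=d\ln(D/(K\varepsilon))$ for unlearning, where $D$ bounds the influence of one user and $\varepsilon$ is the permitted distance from the exactly retrained model. The unlearning formula allows unlimited storage. It requires a training phase long enough for every user to upload a gradient, but much too short to precompute all $K$ answers. In this regime, the training history is worth a factor of $K$ in accuracy and no more.

**Index Terms**—Federated unlearning, delay minimization, imperfect CSI, over-the-air computation, fundamental limits.

## I. Introduction

Federated learning (FL) lets edge devices train a common model while keeping their data. A device may later ask for its contribution to be removed, and federated unlearning (FU) aims to meet this request faster than retraining. Known approaches calibrate stored updates [2], make training stable [3], or restart a descent method from the trained model [4]. The statistical cost of unlearning smooth strongly convex losses is now known almost exactly [5].

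In a wireless network, the practical cost of FU is delay. Chen *et al.* [1] formulated delay minimization for FU under bandwidth limits, energy budgets and bounded errors in the channel state information (CSI). They fixed a calibration algorithm based on [2] and frequency-division multiple access (FDMA), optimized the resources, and reported savings of about ten percent over retraining. Their formulation raises two questions that the optimization of one algorithm cannot answer. How much delay do bounded CSI errors force on every protocol? How much of this delay can a stored history remove?

Existing fundamental limits address other models. Bit lower bounds for distributed optimization concern noiseless links [6], [7], and the limits of over-the-air optimization in [8] concern one transmitter with a known channel. Superposition can compute sums through linear codes [9], [10] or through type-based multiple access [11], [12]. Under imperfect CSI, particular lattice and linear schemes have been analyzed [13], [14], and treating the error as noise is a classical way to obtain achievable rates [15]. To our knowledge, no matching converse was known for computation or optimization with bounded CSI errors. The difficulty is that the interference is bounded, non-Gaussian, and shaped by the transmitters themselves.

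This paper answers both questions for large networks with small, rapidly varying errors. Under the assumptions of Section III-A, the contributions are as follows.

- We prove a converse for arbitrary interactive protocols. Its core is an inequality stating that bounded CSI errors force the users to divide each frame among themselves, even when they transmit simultaneously. Each nat of information about user $k$ occupies at least $(1-o(1))\delta_k^2$ channel uses.
- We construct a protocol that attains the converse, including its constant, at sufficiently high accuracy and with a constant-factor energy margin. It works for every admissible error sequence. The condition number does not appear in the leading term.
- We determine the gain of unlearning over retraining. Suppose that energy is ample, the mean squared CSI error bound is $K^{-o(1)}$, and training is too short to precompute the answers. If the target error is $K^{-a}$ times the influence of one user, the optimal speedup tends to $a/(a-1)$ for $a>1$ and is unbounded for $0<a\le1$.

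Several tools come from earlier work. The converse begins with single-user cuts, as is customary in distributed function computation [16]. The protocol uses pulse-position signalling [17], type-based access [11], a common linear code [9], and retransmission of doubtful decisions [18]. Its optimization layer uses variance reduction [19], quantized gradient differences [20], random rotations [21], and modular decoding with side information [22].

Section II gives the model. Section III proves the delay formula, Section IV discusses its consequences, and Section V concludes. Table I lists the main notation.

**Table I. Main Notation**

| Notation | Description |
|---|---|
| $K$, $u$, $\ell$ | Number of users, leaving user, $\ell=\ln K$ |
| $d$, $\kappa=L/\gamma$ | Model dimension, condition number |
| $D$, $\varepsilon$ | Bound on the influence of one user, target accuracy |
| $\delta_k$, $\delta$ | Relative CSI error bound, $\delta=\max_k\delta_k$ |
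| $\Lambda$ | Total CSI uncertainty $\sum_k\delta_k^2$ |
| $m$ | Frame length |
| $N_{\rm tr}$, $N$ | Channel uses before and after the request |
| $E_{\rm tr}$, $E_k$ | Normalized energy budgets before and after the request |

## II. System Model

Consider a base station (BS) and $K$ users, each with one antenna.

### A. FL Model

User $k$ holds a twice continuously differentiable loss $F_k:\mathbb R^d\to\mathbb R$. Let $w^*$ minimize $\sum_kF_k$. The losses are *admissible* if

$$
\gamma I\preceq\nabla^2F_k\preceq LI,\qquad \|\nabla F_k(w^*)\|\le G,\qquad \|w^*\|\le G/\gamma, \tag{1}
$$

where $\gamma$, $L$ and $G$ are known. Training is an arbitrary protocol with at most $N_{\rm tr}$ channel uses and energy $E_{\rm tr}$ per user. All parties may store everything that they observe.

### B. FU Model

After training, a user $u$ announces that it leaves and stops transmitting. Let $w_u^\circ$ minimize $\sum_{k\ne u}F_k$. Since $\sum_{k\ne u}\nabla F_k(w^*)=-\nabla F_u(w^*)$, strong convexity gives

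$$
\|w_u^\circ-w^*\|\le D\triangleq\frac{G}{\gamma(K-1)}. \tag{2}
$$

After $N$ further channel uses, the BS must output $\hat w$ with

$$
\|\hat w-w_u^\circ\|\le\varepsilon. \tag{3}
$$

*Retraining* is the same task with no training phase.

As in [1], this is approximate unlearning of the released model, and erasure of the stored state is not required. The loss gap used in [1] lies between $\gamma/2$ and $L/2$ times the squared distance in (3).

### C. Transmission Model

The gain of user $k$ differs from its known estimate $\hat g_k$ by at most $\delta_k|\hat g_k|$. In the notation of [1], $\delta_k=\epsilon_k/|\hat g_k|$. We absorb $\hat g_k$ and the noise level into the inputs, so that

$$
y_t=\sum_k(1+\Delta_{k,t})x_{k,t}+z_t,\qquad |\Delta_{k,t}|\le\delta_k, \tag{4}
$$

where the $z_t$ are independent $\mathcal{CN}(0,1)$ variables.

An *admissible error sequence* obeys the bound in (4) and is constant on each frame of $m$ symbols. It is otherwise arbitrary and is unknown to all parties. It may depend on the losses, but not on the thermal noise or the protocol's random choices.

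After the request, user $k$ must satisfy $\sum_t|x_{k,t}|^2\le E_k$. A battery budget $E_k^{\max}$ and noise density $N_0$ correspond to $E_k=|\hat g_k|^2E_k^{\max}/N_0$. There is no peak-power limit. With bandwidth $B$, the uplink delay is $T=N/B$.

As in [1], the downlink takes no time. The BS may broadcast any message after each frame, and shared randomness is available. Thus a user's input in a frame is any function of its loss, the random choices, the request if already announced, and all earlier frames of outputs. We do not charge for computation.

## III. Delay Minimization over All Protocols

### A. Problem Formulation

We let $K\to\infty$ and allow all parameters to depend on $K$. A sequence of protocols is *reliable* if (3) holds with probability $1-o(1)$, uniformly over admissible losses, admissible error sequences and requests.

Fix $c\in(0,1)$. The following assumptions hold throughout.

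- **A1:** $d\ge K$ and $0<\varepsilon\le D$. The quantities $d$, $\ln(D/\varepsilon)$, $N_{\rm tr}$, $E_{\rm tr}$ and $\max_kE_k$ are at most $K^{O(1)}$.
- **A2:** $2\le\kappa\le K^{o(1)}$.
- **A3:** Every $\delta_k$ is positive, $m\delta\ell^2\to0$, and $\Lambda\ge K^c$.
- **A4:** For unlearning, $N_{\rm tr}\ge C_0Kd\ell$ and $E_{\rm tr}\ge C_0d\ell^2$, where $C_0$ is a sufficiently large constant.

For example, $m=1$ and $\delta_k=\ell^{-3}$ satisfy A3. Assumption A4 lets the BS collect one gradient from each user during training. With $\ln^+x=\max\{0,\ln x\}$, define

$$
n_{\rm re}=d\ln\frac D\varepsilon,\qquad n_{\rm un}=d\ln^+\frac{D}{K\varepsilon}, \tag{5}
$$

$$
\varphi_k(n)=\frac{n}{1-n/E_k},\qquad \Phi(n)=\sum_k\delta_k^2\varphi_k(n). \tag{6}
$$

***Theorem 1:*** For retraining, let $n=n_{\rm re}$. For unlearning, let $n=n_{\rm un}$ and suppose that $N_{\rm tr}=o(K\Lambda n)$. Assume A1–A4 and

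$$
n\ge cd\ell,\qquad d\ln(K/\Lambda)=o(n),\qquad \min_kE_k\ge(1+c)n. \tag{7}
$$

Then every reliable sequence has $N\ge(1-o(1))\Phi(n)$, and some reliable sequence has $N\le(1+o(1))\Phi(n)$. In this sense, the minimum delay is

$$
\boxed{\;T^*=\frac{1+o(1)}{B}\sum_k\frac{\delta_k^2\,n}{1-n/E_k}.\;} \tag{8}
$$

Given the first condition in (7), the second holds whenever $\Lambda=K^{1-o(1)}$. It also holds for every $\Lambda\ge K^c$ when $n/(d\ell)\to\infty$.

The proof is completed in Section III-E. We will use that $\Phi(n)\ge\Lambda n$ and that $\varphi_k$ is increasing, with derivative bounded in terms of $c$, on $[0,E_k/(1+c/2)]$.

### B. Information Carried by a Single User

For $a,b\ge0$, put

$$
\psi(a,b)=\min_{0\le\alpha\le1}\{\alpha^2a+(1-\alpha)^2b\}=\frac{ab}{a+b}, \tag{9}
$$

with $\psi(0,0)=0$. Consider one frame with inputs $x=(x_k)$, where $x_k\in\mathbb C^m$. Write $x_{-k}$ for the inputs of the users other than $k$.

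***Lemma 1:*** Fix $A\ge1$. There are independent random errors $\Delta_k$ with $\Pr(|\Delta_k|>\delta_k)\le K^{-A}$, and probability laws $Q_k(\cdot\mid x_{-k})$, with the following property. Let $P_x$ be the output law under these errors. For every $x$ with $\max_k\|x_k\|^2\le K^A$, there are shares $s_k(x)\ge0$ with $\sum_ks_k(x)\le m$ such that

$$
\mathrm{KL}\big(P_x\,\|\,Q_k(\cdot\mid x_{-k})\big)\le(1+o(1))\,\psi\!\left(\|x_k\|^2,\frac{s_k(x)}{\delta_k^2}\right)+2K^{-A}. \tag{10}
$$

The $o(1)$ term is uniform in $k$ and $x$.

*Proof:* See Appendix A. ∎

The shares play the role of the bandwidth variables in [1]. Here they are forced by the channel, whatever access scheme is used.

### C. Minimum Required Delay

The next lemma gives losses for which every remaining user holds information that the BS needs.

***Lemma 2:*** For each of the two tasks, there are a finite set $\mathcal P$ with $\ln|\mathcal P|\ge n-O(d)$ and admissible losses with the following properties.

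1. For unlearning, $F_k$ is indexed by $\Theta_k=(\theta_{k,1},\dots,\theta_{k,K})\in\mathcal P^K$. For $k\ne u$, the parameter $\theta_{k,u}$ is determined by $\Theta_{-k}$ and any $\hat w$ satisfying (3).
2. For retraining, $F_k$ is indexed by $\Theta_k\in\mathcal P$. For $k\ne u$, the parameter $\Theta_k$ is determined in the same way.

*Proof:* See Appendix B. ∎

***Theorem 2:*** Let $n$ and $N_{\rm tr}$ be as in Theorem 1. Assume A1–A3, $n/d\to\infty$, and $\min_kE_k\ge(1+c)n$. Then every reliable sequence has $N\ge(1-o(1))\Phi(n)$.

*Proof:* Since $\Phi(n)\le K^{O(1)}$, we may assume that $N\le K^{O(1)}$. Draw all parameters of Lemma 2 independently and uniformly. Draw the errors of Lemma 1 independently for each frame, with $A$ sufficiently large. The entire error sequence is admissible with probability $1-o(1)$, so the protocol still succeeds with probability $1-o(1)$.

Let $Z_k$ consist of $\Theta_{-k}$ and all random choices of the protocol. Let $Y^{\rm tr}$ and $Y$ be the outputs before and after the request. Given $Z_k$ and the earlier outputs, the inputs $x_{-k}$ of a frame are known. The conditional mutual information between $\Theta_k$ and the output of that frame is therefore at most the expected divergence in (10).

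Let $S_k$ be the expected total share of user $k$ after the request. Sum (10) over the frames, using one value of $\alpha$ in (9), and then minimize over $\alpha$. This gives

$$
I(\Theta_k;Y\mid Y^{\rm tr},Z_k)\le(1+o(1))\,\psi(E_k,S_k/\delta_k^2)+o(1),\qquad\sum_kS_k\le N. \tag{11}
$$

The same argument for training, with $\psi(a,b)\le b$, gives

$$
\sum_k\delta_k^2I(\Theta_k;Y^{\rm tr}\mid Z_k)\le2N_{\rm tr}+\Lambda.
$$

For unlearning, put $\lambda_{k,u}=I(\theta_{k,u};Y^{\rm tr}\mid Z_k)$. The parameters are independent, so $\sum_u\lambda_{k,u}\le I(\Theta_k;Y^{\rm tr}\mid Z_k)$. Hence some request $u$ satisfies

$$
\sum_k\delta_k^2\lambda_{k,u}\le\frac{2N_{\rm tr}+\Lambda}{K}=o(\Lambda n). \tag{12}
$$

Fix this request. For retraining, take any $u$ and set $\lambda_{k,u}=0$.

By Lemma 2 and Fano's inequality, for every $k\ne u$,

$$
I(\Theta_k;Y\mid Y^{\rm tr},Z_k)\ge(1-o(1))n-\lambda_{k,u}. \tag{13}
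$$

For $0\le v<E_k$, the inequality $\psi(E_k,b)\ge v$ is equivalent to $b\ge\varphi_k(v)$. Thus (11), (13) and the derivative bound on $\varphi_k$ give

$$
S_k/\delta_k^2\ge\varphi_k(n)-o(n)-O(\lambda_{k,u}).
$$

Multiply by $\delta_k^2$, sum over $k\ne u$, and use (12). The omitted term $\delta_u^2\varphi_u(n)$ is $o(\Lambda n)$. We obtain $N\ge\Phi(n)-o(\Lambda n)$. ∎

### D. Aggregation under Bounded CSI Errors

The protocol uses three subroutines, each valid for every admissible error sequence. "With high probability" (w.h.p.) means with failure probability at most $K^{-A}$, for a fixed $A$ as large as required. The constant $C$ may depend on $A$ and may change from line to line.

All transmission schedules have deterministic lengths. Each batch between two downlink messages has at least $d\ge K$ symbols, while A3 gives $m\le1/\delta\le\sqrt K$. Padding the batches to whole frames therefore costs only a factor $1+o(1)$. We also use the standard fact that, after a uniformly random rotation, a fixed vector $v$ has all coordinates at most $C\|v\|\sqrt{\ell/d}$ in absolute value, w.h.p.

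The first subroutine computes exact modular sums and accounts for the leading term of the delay.

***Lemma 3:*** Fix a small $\eta>0$. Give each user a parameter $\pi_k\in[\eta,1-\eta]$ that is a multiple of $\eta$. For large $K$, the participants can be divided into groups of at most $H=\lceil K\ell^3/\Lambda\rceil$ users so that the following holds. For any $2\le Q\le K^2$ and any vectors $q_k\in\mathbb Z^d$, the BS can recover w.h.p. the sum of each group modulo a known integer at least $Q$. This takes at most

$$
\lambda\sum_k\frac{\delta_k^2}{1-\pi_k}\ \text{ symbols},\qquad\text{where }\lambda=(1+O(\eta))\,d\ln(2\ell^2Q), \tag{14}
$$

and user $k$ spends energy at most $\lambda/\pi_k$.

*Proof:* See Appendix C. ∎

Independent rounding errors add up to order $\sqrt K$. The second subroutine estimates their sum to polylogarithmic accuracy at a lower-order cost.

***Lemma 4:*** Suppose that the users hold independent zero-mean vectors $\xi_k\in[-1,1]^d$. The BS can obtain $\hat\xi$ with $\|\hat\xi-\sum_k\xi_k\|_\infty\le C\ell^2$ w.h.p., using $O(\Lambda d/\ell)$ symbols and energy $O(d/\ell)$ per user.

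*Proof:* See Appendix D. ∎

The third subroutine turns one accurate gradient into an accurate model. Let $F$ be the average loss of the $K'\in\{K-1,K\}$ participants, and let $w^\circ$ be its minimizer.

***Lemma 5:*** Let $2\le M\le2K$ and $R/M\le R'\le R$. Suppose that the BS knows $w$ and $g$ with

$$
\|w-w^\circ\|\le R,\qquad\|g-\nabla F(w)\|\le\gamma R'/4.
$$

Then it can obtain $w'$ with $\|w'-w^\circ\|\le R'$ w.h.p., using $O(d\kappa^3M^2\ell^3)$ symbols and energy $O(d\kappa^3M^2\ell^4/K)$ per user.

*Proof:* See Appendix E. ∎

### E. A Delay-Optimal Algorithm

Each user keeps a reference vector $c_k$, and the BS knows $\sum_kc_k$ exactly. The algorithm starts from a model $w_0$ and a radius $R_0$ such that

$$
\|w_0-w^\circ\|\le R_0,\qquad\|\nabla F_k(w_0)-c_k\|\le3LR_0. \tag{15}
$$

Set $M=\Lambda^{1/4}$ and $R_*=\kappa\ell^3R_0/K$. Choose a shortest decreasing sequence $R_0,\dots,R_J$ that passes through $R_*$, ends at $\min\{\varepsilon,R_*\}$, and has consecutive ratios at most $M$. Stage $j$ is *early* if $R_{j+1}\ge R_*$, and *late* otherwise. Put

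$$
r_j=\min\left\{LR_0,\frac{\gamma KR_j}{\ell^3}\right\},\qquad
Q_j=\begin{cases}3H\ell,&j\text{ early},\\ 3\kappa\ell^4R_j/R_{j+1},&j\text{ late}.\end{cases} \tag{16}
$$

**Algorithm 1: Successive Refinement over the Air**

For $j=0,\dots,J-1$, perform the following steps.

1. Pass to freshly rotated coordinates and set $h=r_{j+1}/\sqrt d$.
2. User $k$ rounds each coordinate of $(\nabla F_k(w_j)-c_k)/h$ to an adjacent integer, independently and without bias. Call the result $q_k$, and put $\xi_k=(\nabla F_k(w_j)-c_k)/h-q_k$.
3. The BS obtains $\hat\xi$ by Lemma 4. It then recovers $\sum_kq_k$ using Lemma 3 with $Q=Q_j$.
4. Each user replaces $c_k$ by $c_k+hq_k$. The BS updates $\sum_kc_k$ and sets $g=(\sum_kc_k+h\hat\xi)/K'$.
5. The BS obtains $w_{j+1}$ by Lemma 5 with $(R,R')=(R_j,R_{j+1})$.

Output $w_J$.

***Theorem 3:*** Assume A1–A4. Let $n=n_{\rm re}$ for retraining and $n=n_{\rm un}$ for unlearning. There is a quantity

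$$
n^+\le(1+o(1))n+O\big(d\ln(K/\Lambda)\big)+o(d\ell) \tag{17}
$$

such that, if $\min_kE_k\ge(1+c/2)n^+$, some reliable sequence has $N\le(1+o(1))\Phi(n^+)$.

*Proof:* There are polynomially many subroutine calls and rotations, so we may assume that all their high-probability conclusions hold.

*1) Correctness.* We show by induction that

$$
\|w_j-w^\circ\|\le R_j,\qquad\|\nabla F_k(w_j)-c_k\|\le3r_j, \tag{18}
$$

and that the BS knows $\sum_kc_k$. Since $r_0=LR_0$ for large $K$, the initial case is (15).

In an early stage, $r_j=r_{j+1}$, so $\|q_k\|_\infty\le1+C\sqrt\ell\le\ell$. Each coordinate of a group sum lies in $[-H\ell,H\ell]$ and is determined by its residue.

In a late stage, $\|\sum_k\nabla F_k(w_j)\|\le KLR_j$. Before the update in Step 4, we therefore have

$$
\Big\|\sum_kq_k+\frac1h\sum_kc_k+\hat\xi\Big\|_\infty
\le\frac{C\sqrt\ell\,KLR_j}{r_{j+1}}+C\ell^2
\le\frac{\kappa\ell^4R_j}{R_{j+1}}.
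$$

Each coordinate of $\sum_kq_k$ thus lies in a known interval of length less than $Q_j$, and is again determined by its residue.

In both cases,

$$
\|g-\nabla F(w_j)\|\le C\ell^2r_{j+1}/K'\le\gamma R_{j+1}/4.
$$

Lemma 5 gives the first inequality in (18) for $j+1$. Since $\kappa M\ell^3\le K$, we have $LR_j\le r_{j+1}$. The updated reference vectors therefore satisfy

$$
\|\nabla F_k(w_{j+1})-c_k\|\le h\|\xi_k\|+2LR_j\le3r_{j+1}.
$$

This completes the induction.

*2) Delay and energy.* Define $n^+=d\sum_j\ln(2\ell^2Q_j)$, so that $n^+\ge Jd$. Since $\ln M\ge c\ell/4$, there are $O(1)$ early stages. They contribute $O(d\ln(K/\Lambda)+d\ln\ell)$ to $n^+$.

In the late stages, the ratios $R_j/R_{j+1}$ telescope. These stages contribute at most

$$
d\ln\frac{R_*}{R_J}+\left(1+\frac{\ln(R_*/R_J)}{\ln M}\right)O\big(d\ln(\kappa\ell)\big).
$$

Because $\ln(\kappa\ell)=o(\ell)$, we obtain

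$$
n^+\le(1+o(1))\,d\ln^+\frac{R_0}{K\varepsilon}+O\big(d\ln(K/\Lambda)\big)+o(d\ell). \tag{19}
$$

Lemmas 4 and 5 use $o(\Lambda d)$ symbols and $o(d)$ energy per user in each stage. Their totals are $o(\Lambda n^+)$ and $o(n^+)$, respectively.

Choose $\pi_k$ as the least multiple of $\eta$ that is at least $(1+C\eta)n^+/E_k$, with $C$ sufficiently large. For small $\eta$, these values are bounded away from one, and $\pi_k\le n^+/E_k+O(\eta)$. By Lemma 3, all energy budgets are met and $N\le(1+O(\eta))\Phi(n^+)$. On a failure event, a user falls silent before exceeding its budget. Letting $\eta\to0$ sufficiently slowly gives the factor $1+o(1)$.

*3) Retraining.* Take $w_0=0$, $c_k=0$ and $R_0=KD$. By (1) and (2), $\|w_u^\circ\|\le KD$ and $\|\nabla F_k(0)\|\le G+LG/\gamma\le2LR_0$. Thus (15) holds, and (19) gives (17).

*4) Unlearning.* During training, run the algorithm with all $K$ users, the initialization of part 3), accuracy $D$, and constant $\pi_k$. This takes $O(\Lambda d\ell)$ symbols and energy $O(d\ell)$ per user. It yields $w_0$ with $\|w_0-w^*\|\le D$.

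Each user then rounds $\nabla F_k(w_0)$ to a grid of spacing $\gamma D/(4K\sqrt d)$ and calls the result $c_k$. Since $\|\nabla F_k(w_0)\|\le KLD$, a volume bound leaves at most $(C\kappa K^2)^d$ possible values. The user uploads these $O(d\ell)$ bits alone, with antipodal symbols of energy $C\ell$. They are decoded correctly w.h.p., and A4 covers the cost.

After the request, the BS adds the stored vectors $c_k$ with $k\ne u$. Now (15) holds with $R_0=2D$, and (19) gives (17). ∎

*Proof of Theorem 1:* Under (7), the bound (17) gives $n^+\le(1+o(1))n$. Hence $\min_kE_k\ge(1+c/2)n^+$ for large $K$, and $\Phi(n^+)\le(1+o(1))\Phi(n)$. Apply Theorems 2 and 3. ∎

### F. Complexity Analysis

Algorithm 1 has $O(1+n/(d\ell))$ stages. Each user evaluates $O(\kappa\ell)$ gradients per stage, hence $O(\kappa(\ell+n/d))$ in total. Between training and the request, the BS stores only the trained model and one quantized gradient per user. We make no claim about the running time of the channel decoder.

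## IV. Consequences of the Delay Formula

This section compares designs analytically.

### A. Impact of System Resources

Under the hypotheses of Theorem 1, and with $\min_kE_k/n_{\rm un}\to\infty$, the minimum unlearning delay in the notation of [1] is

$$
T^*=(1+o(1))\,\frac dB\,\ln\frac{D}{K\varepsilon}\,\sum_k\frac{\epsilon_k^2}{|\hat g_k|^2}. \tag{20}
$$

No polynomial increase in energy reduces this value.

A common average-power limit corresponds to $E_k=\rho N$, where $\rho$ is the received signal-to-noise ratio per user. If $\rho\Lambda\ge c$, solving $N=\Phi(n)$ gives

$$
T^*=(1+o(1))\,\frac nB\left(\Lambda+\frac1\rho\right).
$$

The costs of CSI error and thermal noise thus add.

### B. Impact of the Access Scheme

Suppose that all $\delta_k$ equal $\delta$. By (12) and (13), all but $o(K)$ users must each deliver $(1-o(1))n$ nats after the request. If the BS assigns disjoint symbols to the users, as in FDMA, each symbol carries $O(\ell)$ nats about a single user, because energies are polynomial.

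Every such scheme therefore needs $\Omega(Kn/\ell)$ symbols. Under the hypotheses of Theorem 1, this exceeds the optimum by a factor $\Omega(1/(\delta^2\ell))$, which tends to infinity.

### C. Impact of Accuracy and History

***Corollary 1:*** Assume A1–A4, $\Lambda=K^{1-o(1)}$, $\min_kE_k/(d\ell)\to\infty$, and $N_{\rm tr}=o(K\Lambda d\ell)$. Let $\varepsilon=K^{-a}D$ for a fixed $a>0$. The minimum numbers of channel uses are

$$
N_{\rm re}=(a+o(1))\,\Lambda d\ell,\qquad N_{\rm un}=\big(\max\{a-1,0\}+o(1)\big)\,\Lambda d\ell. \tag{21}
$$

For $a<1/2$, unlearning is faster than retraining by a factor of at least $K^{1-2a-o(1)}$.

*Proof:* Theorem 1 gives the retraining formula, and the unlearning formula for $a>1$. Theorem 3 covers $a\le1$.

For $a<1/2$, the average of the stored reference vectors is within $\gamma\varepsilon/4$ of $\nabla F(w_0)$. One application of Lemma 5 with $M=2K^a$ then suffices. It uses $dK^{2a+o(1)}$ symbols and $o(d)$ energy per user. ∎

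The restriction $N_{\rm tr}=o(K\Lambda n)$ in Theorem 1 has the right order. With a sufficiently large constant multiple of $K\Lambda n$ training symbols and enough training energy, the network can run Algorithm 1 for every possible request in advance. It then answers with no delay.

## V. Conclusion

We have determined the minimum uplink delay of approximate FU and of retraining in large networks with small, rapidly varying CSI errors. Under the conditions of Theorem 1, both delays follow one formula, and the training history reduces the required information by $d\ln K$ nats per user to leading order. One stored gradient per user achieves this saving.

The results are asymptotic. They do not cover errors of constant relative size or errors that remain fixed for long periods. When $\Lambda/K$ is polynomially small and $n=\Theta(d\ln K)$, Theorems 2 and 3 determine the delay with ample energy only up to a constant factor.

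## Appendix A: Proof of Lemma 1

Set

$$
\eta=(m\delta\ell^2)^{1/5},\quad\mu=1-\eta,\quad\nu^2=\frac{\eta^2}{A\ell},\quad\bar I=3Am\ell,\quad\tau=\frac{\bar I}{\eta^2}.
$$

Then $\eta\to0$, $\mu^2+\nu^2\le1$, and $\beta\triangleq\delta\tau/\nu^2=3A^2\eta\to0$.

*1) Error law and reference laws.* Let

$$
\Delta_k=\delta_k(\mu\zeta_k+\nu\omega_k),
$$

where $\zeta_k$ is uniform on the unit circle, $\omega_k\sim\mathcal{CN}(0,1)$, and all these variables are independent. The event $|\Delta_k|>\delta_k$ requires $|\omega_k|^2>A\ell$, which has probability $K^{-A}$. Moreover, $\mathbb E\Delta_k=0$ and $\mathbb E|\Delta_k|^2\le\delta_k^2$.

Let $P_k^0$ be the output law when $x_k$ is replaced by zero. Let $P_k^1$ be its convolution with $\mathcal{CN}(0,K^AI_m)$, and put

$$
Q_k=(1-K^{-A})P_k^0+K^{-A}P_k^1.
$$

Data processing, convexity and the formula for Gaussian divergence give

$$
\mathrm{KL}(P_x\|Q_k)\le\mathrm{KL}(P_x\|P_k^0)+2K^{-A}\le(1+\delta^2)\|x_k\|^2+2K^{-A}, \tag{A.1}
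$$

$$
\mathrm{KL}(P_x\|Q_k)\le\mathrm{KL}(P_x\|P_k^1)+A\ell\le m\ln(1+K^A)+2+A\ell\le\bar I. \tag{A.2}
$$

Write $a_j=\delta_jx_j$ and $V=\sum_ja_ja_j^*$. The case $V=0$ is immediate. All inverses below are taken on the range of $V$, which contains every $x_j$. The numbers $h_j=a_j^*V^{-1}a_j$ sum to at most $m$. Call user $j$ *loud* if $h_j>\tau\delta_j^2$, and *quiet* otherwise.

*2) Loud users.* Set $s_k'=\delta_k^2\bar I/\eta\le\eta h_k$. These shares sum to at most $\eta m$. Since

$$
\min\{a,b\}\le(1+\eta)\,\psi(a,b/\eta),
$$

the bounds (A.1) and (A.2) prove (10) with $s_k'$ in place of $s_k$.

*3) Quiet users.* Define

$$
W=\mu^2\sum_{j\text{ quiet}}a_ja_j^*+\nu^2V,\qquad s_k'=a_k^*W^{-1}a_k.
$$

The quiet shares sum to at most $m/\mu^2$. Since $W\succeq\nu^2V$, each satisfies $s_k'\le\tau\delta_k^2/\nu^2\le\beta\delta$.

Fix a quiet user $k$. Obtain $W_k$ and $V_k$ from $W$ and $V$ by deleting the terms of user $k$. Then

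$$
W_k\succeq(1-s_k')W,\qquad V_k\succeq(1-h_k)V,\qquad W_k\preceq V_k,
$$

where $s_k'$ and $h_k$ are both $o(1)$.

Fix $\alpha\in[0,1]$, and put $v=(1-\alpha)x_k$, $f=W_k^{-1}v$ and $\Gamma=v^*W_k^{-1}v$. Thus

$$
\Gamma\le(1+o(1))(1-\alpha)^2s_k'/\delta_k^2\le2\beta/\delta. \tag{A.3}
$$

For $j\ne k$, let $b_j=\mu a_j^*f$ if $j$ is quiet, and $b_j=0$ otherwise. By the Cauchy–Schwarz inequality, every quiet $j$ has $|b_j|^2\le(a_j^*W_k^{-1}a_j)\Gamma\le4\beta^2$. The definition of $W_k$ gives

$$
\mu\sum_{j\ne k}a_jb_j+\nu^2V_kf=v,\qquad\sum_{j\ne k}|b_j|^2+\nu^2f^*V_kf=\Gamma. \tag{A.4}
$$

We now hide $v$ in the errors of the other users by moving their phases. Put

$$
\zeta_j'=\frac{\zeta_j+b_j}{1+\bar b_j\zeta_j}.
$$

This is a bijection of the unit circle. Its power series begins with $b_j+(1-|b_j|^2)\zeta_j$, so $\mathbb E\zeta_j'=b_j$ and $\mathbb E[\zeta_j'\bar\zeta_j]=1-|b_j|^2$. Consequently,

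$$
\mathbb E|\zeta_j'-\zeta_j-b_j|^2=|b_j|^2. \tag{A.5}
$$

The density of $\zeta_j'$ relative to the uniform law is the Poisson kernel $(1-|b_j|^2)/|1-\bar b_j\zeta|^2$. Since $\ln|1-\bar b_j\zeta|^2$ is harmonic on the unit disk, its mean under this density is $2\ln(1-|b_j|^2)$. The divergence of $\zeta_j'$ from the uniform law is therefore $-\ln(1-|b_j|^2)$.

Let $Z=\nu\sum_{j\ne k}a_j\omega_j\sim\mathcal{CN}(0,\nu^2V_k)$, and define the zero-mean remainder

$$
U=\Delta_kv-\mu\sum_{j\ne k}a_j(\zeta_j'-\zeta_j-b_j).
$$

Subtract the fixed vector $\sum_{j\ne k}x_j$ from the output. Under $P_k^0$, what remains is

$$
\mu\sum_{j\ne k}a_j\zeta_j+Z+z.
$$

Under $P_x$, by (A.4), it is

$$
\mu\sum_{j\ne k}a_j\zeta_j'+\big(Z+\nu^2V_kf+U\big)+\big(z+\alpha(1+\Delta_k)x_k\big).
$$

Given $(\zeta_j')_{j\ne k}$ and $\Delta_k$, the last two terms are independent shifted Gaussians. Data processing and the chain rule, together with $\mathbb EU=0$, give

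$$
\begin{aligned}
\mathrm{KL}(P_x\|P_k^0)\le{}&-\sum_{j\ne k}\ln(1-|b_j|^2)+\nu^2f^*V_kf\\
&+\nu^{-2}\,\mathbb E[U^*V_k^{-1}U]+(1+\delta^2)\alpha^2\|x_k\|^2.
\end{aligned} \tag{A.6}
$$

By (A.4), the first line is at most $(1+o(1))\Gamma$. By independence, (A.5), and $W_k\preceq V_k$,

$$
\mathbb E[U^*V_k^{-1}U]\le\delta^2\Gamma+\sum_{j\ne k}|b_j|^2a_j^*V_k^{-1}a_j\le3\tau\delta^2\Gamma.
$$

The corresponding term of (A.6) is at most $3\beta\delta\Gamma$. Using (A.3) and minimizing over $\alpha$ now proves (10) with $s_k'$.

Finally, set $s_k=s_k'/(\eta+\mu^{-2})$ for all users. These shares sum to at most $m$, and the rescaling changes $\psi$ by a factor $1+o(1)$. ∎

## Appendix B: Proof of Lemma 2

By comparison of volumes, a maximal $s$-separated subset of a ball of radius $r$ in $\mathbb R^d$ has at least $(r/s)^d$ elements.

*1) Retraining.* Let $F_k(w)=\frac\gamma2\|w-\Theta_k\|^2$. Take $\mathcal P$ to be a maximal $3K\varepsilon$-separated subset of the ball of radius $G/(2\gamma)$ about the origin. Then (1) holds and $\ln|\mathcal P|\ge n_{\rm re}-O(d)$.

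The point $w_u^\circ$ is the average of the remaining parameters. Changing one of them moves it by more than $2\varepsilon$, which proves the claim.

*2) Unlearning.* Since $d\ge K$, we may choose orthonormal vectors $e_1,\dots,e_K$. Let $\bar e$ be their average, and put

$$
t_k=G(e_k-\bar e),\qquad o_u=\tfrac23D(e_u-\bar e),\qquad R=D/3.
$$

The balls of radius $R$ about the points $o_u$ are disjoint and exclude the origin.

Fix a smooth function $\chi$ that equals one on $[0,1/4]$ and zero on $[1,\infty)$. Define

$$
F_k(w)=\frac{3\gamma}4\|w\|^2+\langle t_k,w\rangle-\sum_u\langle\theta_{k,u},w-o_u\rangle\,\chi\!\left(\frac{\|w-o_u\|^2}{R^2}\right).
$$

The summands have disjoint supports. Each has Hessian norm at most $C_\chi\|\theta_{k,u}\|/R$, where $C_\chi$ does not depend on $d$.

Let $c_0=\min\{1/2,1/(2C_\chi)\}$. Take $\mathcal P$ to be a maximal $4\gamma K\varepsilon$-separated subset of the ball of radius $c_0\gamma R$ about the origin. Then $\ln|\mathcal P|\ge n_{\rm un}-O(d)$ and $\gamma I\preceq\nabla^2F_k\preceq2\gamma I$. The gradients $\nabla F_k(0)=t_k$ sum to zero and have norm at most $G$. Thus $w^*=0$ and (1) holds.

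Within distance $R/2$ of $o_u$,

$$
\sum_{k\ne u}\nabla F_k(w)=\frac{3\gamma}2(K-1)(w-o_u)-\sum_{k\ne u}\theta_{k,u}.
$$

This expression vanishes at a point within $R/3$ of $o_u$. Therefore

$$
w_u^\circ=o_u+\frac{2}{3\gamma(K-1)}\sum_{k\ne u}\theta_{k,u}.
$$

Changing $\theta_{k,u}$ moves this point by more than $2\varepsilon$, while the other entries of $\Theta_k$ do not affect it. ∎

## Appendix C: Proof of Lemma 3

Let $P=\ell^2$. By the prime number theorem, the product of the primes in $[P,(1+\eta)P]$ is $\exp((\eta+o(1))\ell^2)>K^2$. Some of these primes therefore have a product in $[Q,2\ell^2Q]$. By the Chinese remainder theorem, it suffices to compute the group sums modulo one such prime $p$, with $\lambda=(1+O(\eta))d\ln p$.

*1) Groups.* Call $\delta_k^2$ the weight of user $k$. Pack the users with a common parameter $\pi$ greedily into groups of size at most $H$ and weight at most

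$$
\Lambda_\pi=\frac{(1-\pi)P}{4(1+\eta)\ln P}. \tag{C.1}
$$

All but $K/H+1/\eta$ groups have weight at least $\Lambda_\pi-\delta^2=(1-o(1))\Lambda_\pi$. Different groups use different symbols.

*2) Outer code.* The Gilbert–Varshamov bound gives linear codes over $\mathbb F_p$ with relative distance at least $\eta/3$ at every rate below $1-\eta/3-\ln2/\ln p$. Hence there is such a code of dimension $d$ and length $d'=\lceil(1+\eta)d\rceil$.

Every user encodes $q_k\bmod p$ with this code. To each code symbol, it adds an independent uniform mask known to the BS. The masked symbols are thus independent and uniform. By linearity, it suffices to recover their group sum in all but a fraction less than $\eta/6$ of the $d'$ positions.

*3) One position.* Form $(p-1)/2$ real slots from the real and imaginary parts of $\lceil(p-1)/4\rceil$ channel symbols. Represent a masked symbol by an integer $v$ with $|v|\le(p-1)/2$. If $v\ne0$, the user sends $a\operatorname{sign}(v)$ in slot $|v|$, where

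$$
a^2=(1+\eta)\ln p/\pi.
$$

After division by $a$, slot $s$ contains a signed integer count $I_s$ plus an error $Z_s$. The desired sum is $\sum_ssI_s\bmod p$.

In a given channel symbol, a user's normalized input takes each of the values $\pm1,\pm\mathrm i$ with probability at most $1/p$. Its contribution to $Z_s$ is symmetric, bounded by $\delta$, and of variance at most $2\delta_k^2/p$. These contributions are independent. Including thermal noise,

$$
\operatorname{Var}Z_s\le\frac{2\Lambda_\pi}p+\frac1{2a^2}\le\sigma^2\triangleq\frac1{2(1+\eta)\ln p}.
$$

A symmetric variable with $|X|\le\delta$ satisfies $\mathbb Ee^{bX}\le\exp(\frac12b^2\cosh(b\delta)\,\mathbb EX^2)$. Since $\delta\ln p\to0$, Chernoff's bound gives, for each fixed $t>0$,

$$
\Pr(|Z_s|\ge t)\le2p^{-(1+\eta-o(1))t^2}. \tag{C.2}
$$

The BS accepts the nearest integer if it lies within $\eta/8$ of the observation, and otherwise flags the slot. Since $(1+\eta)(1-\eta/8)^2>1+\eta/2$, the probability that any slot is accepted wrongly is $o(1)$. Each slot is flagged with probability $o(1)$.

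*4) Retransmission.* For each code position, reserve $\lceil\eta p/64\rceil$ windows of 16 symbols. By Markov's inequality, there are enough windows for all flagged slots with probability $1-o(1)$.

Split the group in advance into 16 parts, each of weight at most $\Lambda_\pi/16+\delta^2$. In the window assigned to a flagged slot, each part gets one symbol. Its users who occupied that slot resend their signs with amplitude $4a$. The BS rounds the 16 normalized real observations and adds them.

For any fixed slot, window and part, the error variance is at most $(1+o(1))\sigma^2/16$. As in (C.2), rounding fails with probability at most $2p^{-4}$. We take a union bound over all of the at most $16p^2$ triples, whether or not they are used. This avoids conditioning on the flags. Each code position is therefore decoded correctly with probability $1-o(1)$.

*5) Reliability and cost.* For a fixed error sequence, different code positions are independent. By Hoeffding's inequality [23], the outer code succeeds with probability $1-e^{-\Omega(d)}$.

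Conditioning on one user's symbol fixes a contribution to $Z_s$ of size at most $\delta$. That user therefore retransmits with probability $o(1)$ at each position. With probability $1-e^{-\Omega(d)}$, its total energy is at most

$$
(1+\eta)d'a^2=(1+O(\eta))\,d\ln p/\pi.
$$

Each group uses

$$
(1+O(\eta))\frac{dP}4=(1+O(\eta))\frac{\Lambda_\pi\,d\ln p}{1-\pi}
$$

symbols. The exceptional groups of part 1) use $O((\Lambda/\ell^3+1/\eta)d\ell^2)=o(\Lambda d)$ symbols in total. Summing over groups and primes proves (14). ∎

## Appendix D: Proof of Lemma 4

Let $S=\lceil\Lambda/\ell^2\rceil$. We use $\lceil\log_2K\rceil$ passes of $S(d+K)$ symbols each. User $k$ keeps a real weight $\lambda_k$, initially one. Only the real parts of the outputs are used.

In each pass, partition the symbols uniformly at random into $d$ data sets and $K$ pilot sets, all of size $S$. In data set $i$, every user sends $\lambda_k\xi_{k,i}/(\ell\sqrt S)$. In pilot set $k$, only user $k$ transmits, with amplitude $\sqrt K/(\ell\sqrt S)$.

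Let $\bar\rho_k$ be the average of $\operatorname{Re}\Delta_{k,t}$ over the pass, and let $\rho_{k,i}$ be its average over data set $i$. From that set, the BS obtains

$$
\sum_k\lambda_k(1+\rho_{k,i})\xi_{k,i}+\mathcal N(0,\ell^2/2). \tag{D.1}
$$

The BS also averages the normalized pilots of user $k$, subtracts one, and clips the result to $[-1/2,1/2]$. Call this estimate $\hat\rho_k$. Before clipping, its thermal noise has variance $\ell^2/(2K)$.

Hoeffding's inequality also holds for sampling without replacement [23]. Thus, w.h.p., the average of $\operatorname{Re}\Delta_{k,t}$ over each set is within $C\delta_k\sqrt{\ell/S}$ of $\bar\rho_k$. Clipping does not increase the distance to $\bar\rho_k$, so

$$
|\rho_{k,i}-\hat\rho_k|\le C\ell^{3/2}\left(\frac{\delta_k}{\sqrt\Lambda}+\frac1{\sqrt K}\right). \tag{D.2}
$$

For the next pass, set $\lambda_k'=-\hat\rho_k\lambda_k$. The weights at least halve in each pass, and

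$$
\lambda_k(1+\rho_{k,i})=\lambda_k-\lambda_k'+\lambda_k(\rho_{k,i}-\hat\rho_k).
$$

Let $\hat\xi_i$ be the sum of (D.1) over the passes. The differences $\lambda_k-\lambda_k'$ telescope, and the final weights are at most $1/K$ in absolute value. Hence $\hat\xi_i-\sum_k\xi_{k,i}$ is the sum of three terms:

- a term of absolute value at most one;
- a centered Gaussian of variance $O(\ell^3)$;
- a sum $\sum_k\alpha_{k,i}\xi_{k,i}$, where (D.2) gives $\sum_k\alpha_{k,i}^2=O(\ell^3)$.

The coefficients $\alpha_{k,i}$ depend only on the error sequence, the partitions and the pilot noise. They are independent of the vectors $\xi_k$. The Gaussian tail bound and Hoeffding's inequality therefore bound the total by $C\ell^2$ w.h.p.

Since $d\ge K$, the procedure uses $O(\Lambda d/\ell)$ symbols. Each pass costs a user at most $(d+K)/\ell^2$ in energy, for a total of $O(d/\ell)$. ∎

## Appendix E: Proof of Lemma 5

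Start at $v_0=w$ and iterate

$$
v_{t+1}=v_t-\frac1L(g+\hat b_t),
$$

where $\hat b_t$ estimates $\nabla F(v_t)-\nabla F(w)$ as follows.

Suppose that $\|v_t-w^\circ\|\le R$. Every difference $\nabla F_k(v_t)-\nabla F_k(w)$ then has norm at most $2LR$. After a fresh random rotation, its coordinates are bounded w.h.p. by $b=CLR\sqrt{\ell/d}$.

For each coordinate, sample $s=\lceil C'\kappa^2M^2\ell^2\rceil$ participants uniformly with replacement. Each sampled user draws a random sign whose mean is its coordinate divided by $b$. It sends this sign alone, in one symbol of energy $C\ell$. All signs are decoded correctly w.h.p.

The BS multiplies the average sign by $b$ and undoes the rotation. For sufficiently large $C'$, Hoeffding's inequality gives, w.h.p.,

$$
\|\hat b_t-\nabla F(v_t)+\nabla F(w)\|\le\frac{CLR\ell}{\sqrt s}\le\frac{\gamma R'}4.
$$

An exact gradient step contracts the distance to $w^\circ$ by the factor $1-1/\kappa$. Therefore

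$$
\|v_{t+1}-w^\circ\|\le\left(1-\frac1\kappa\right)\|v_t-w^\circ\|+\frac{R'}{2\kappa}.
$$

The iterates remain within distance $R$ of $w^\circ$. After $\lceil\kappa\ln(2M)\rceil$ steps, the distance is at most $R/(2M)+R'/2\le R'$.

Each step uses $ds$ symbols. Since $ds/K'\ge\ell^2$, Chernoff's bound shows that w.h.p. no user is sampled more than $2ds/K'$ times in a step. Summing over the $O(\kappa\ell)$ steps gives the stated costs. ∎
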